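\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Stability Analysis for the Limit of a Data Driven Feedback Control Algorithm on Linear Systems with Control Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the particle filter and stochastic gradient descent (PF-SGD) feedback algorithm stabilizes a plant. We study its ideal limit, in which filtering and optimization are exact, for linear systems whose noise is linear in the control. For positive definite quadratic costs, independent noise in the input channels and an exactly observed state, we determine the exponential growth rate of the cost in the horizon $T$. In this setting the cost is bounded if and only if every mode with growth rate $a\ge0$ is moved by a channel whose noise grows at a rate less than $a/2$. The size of the noise does not enter this test. Its necessity, and the lower bound on the rate, hold for every sensor and for correlated noise. Arbitrarily small white noise in the actuator gain keeps the cost within a factor $O(T^2)$ of the cost of applying no control. When the noise of every input excites the fastest growing motion of an exponentially unstable plant, the loss of stability extends to smooth strongly convex costs and to all long receding horizons.
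\end{abstract}

\section{Introduction}

In this paper, we study the long horizon behavior of the control that the PF-SGD algorithm is designed to compute. The algorithm was introduced in \cite{ABYZ}. At each time it estimates the state with a particle filter, optimizes a plan for the remaining horizon through the stochastic maximum principle, and applies the first action of that plan. Liang, Sun, Archibald and Bao \cite{LSAB} analyze its particle and iteration errors on a fixed time grid. Their benchmark is a linear quadratic problem whose noise is proportional to the control.

One feature of that benchmark suggests our question. The reference control in \cite{LSAB} has the denominator $1+\sigma^2+\sigma^2(T-t)$, which grows with the remaining time. The planner is charged for all future consequences of the noise it creates, because it does not anticipate that later observations will be used to remove this noise. For an unstable plant the charge grows exponentially, and so does the benefit of acting. Which effect wins? For which plants does the resulting feedback keep the cost bounded as $T\to\infty$?

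Repeated optimization of an open-loop plan is known as open-loop feedback control \cite{Dreyfus}. Linear quadratic versions with random parameters go back to \cite{BS,KA}, and the standard guarantee is that re-planning costs no more than the best open-loop plan \cite{Bertsekas}. For deterministic systems, under suitable assumptions, sufficiently long receding horizons are stabilizing \cite{JH}. Near optimality for long horizons is also known for stochastic schemes that optimize over adapted controls \cite{SNA,SOFBG}, and small noise estimates for nominal re-planning are given in \cite{MBLD}. Open-loop predictions have long been recognized as conservative \cite{MRRS}, and schemes for multiplicative noise often put feedback inside the prediction \cite{PS}. Recently, gaps of order $T$ between open-loop, certainty equivalent and optimal control were established for a stable scalar plant with bilinear observations \cite{MZ}. A separate literature asks whether some feedback can stabilize a plant with multiplicative noise, and finds thresholds on the noise intensity \cite{Kleinman,WW,AKG}. We know of no earlier criterion for the stability of open-loop feedback control under such noise, or formula for its growth rate.

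We give both, for linear plants with noise linear in the control and positive definite quadratic costs. Let a mode of the plant have growth rate $a$. Among the inputs that move this mode, take the one whose noise grows most slowly under the free dynamics, and call that rate $\nu$. The worst cost over unit initial states is $\exp(2\kappa T+o(T))$, where $\kappa$ is the positive part of the maximum over all modes of
\[
\begin{array}{ll}
a & \text{without control},\\
\min(a,\nu) & \text{for the best open-loop plan},\\
\min(a,2\nu-a) & \text{for re-planning}.
\end{array}
\]
The last line is our main result, Theorem \ref{thm:main}. It is exact for independent channel noise and an exactly observed state, and it is a lower bound for all sensors and correlations. In the exact case the cost is bounded precisely when the maximum is negative. For generic plants the last two rates agree, so the data do not improve the rate at all. We also locate the horizon at which small noise starts to matter (Corollary \ref{cor:critical}) and extend the instability to convex costs (Theorem \ref{thm:convex}), both under a condition that the noise excites the fastest growing motion.

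Several ingredients have precedents. The reduction of planning to a deterministic problem is used in \cite{LSAB} and, more generally, in \cite{BJ}. The map $a\mapsto2\nu-a$ is a shifted form of the reflection of unstable poles under expensive control \cite{KS}. The comparison in Lemma \ref{lem:plan} follows the use of source conditions in Tikhonov regularization \cite{EHN}. A vanishing gain also occurs, for a different reason, in the turn-off phenomenon of cautious adaptive control \cite{AW}.

Section 2 describes the problem and the limit of the algorithm. Section 3 contains the stability analysis. Section 4 works out three examples, beginning with the benchmark of \cite{LSAB}, and the Appendix records elementary growth estimates.

\section{The re-planning control for data driven feedback}

\subsection{Problem setting}

Let $W=(W^1,\dots,W^q)$ be a Brownian motion for a filtration $(\mathcal F_t)$. The state $X_t\in\R^d$ and the control $u_t\in\R^r$ satisfy
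\begin{equation}\label{eq:state}
dX_t=(AX_t+Bu_t)\,dt+\sum_{k=1}^qD_ku_t\,dW^k_t,\qquad X_0=x,
\end{equation}
where $x$ is deterministic. For positive definite matrices $Q,R,H$, the cost is
\begin{equation}\label{eq:cost}
J(u)=\E\Big[\int_0^T(X_t^\top QX_t+u_t^\top Ru_t)\,dt+X_T^\top HX_T\Big].
\end{equation}
Controls are progressively measurable and satisfy $\E\int_0^T|u_t|^2dt<\infty$.

By a \emph{sensor} we mean any filtration $\G_t\subset\mathcal F_t$ satisfying the usual conditions. It may depend on the control in use. The main example is the filtration generated by $dM_t=g(X_t)dt+d\widetilde W_t$, with $g$ possibly nonlinear. The state is \emph{exactly observed} if $X$ is adapted to $(\G_t)$. We write $\hat X_t=\E[X_t\mid\G_t]$.

\subsection{The limit of the algorithm}

At time $t$, the algorithm of \cite{ABYZ,LSAB} updates a $\G_t$-measurable plan $(U_s)_{t\le s\le T}$ by descending along
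\[
\E\Big[B^\top Y_s+\sum_kD_k^\top Z^k_s+2RU_s\,\Big|\,\G_t\Big],
\]
where $(Y,Z)$ solves the adjoint equation for that plan. This is the gradient of the conditional expected cost of following the plan until $T$. With exact filtering and optimization, the algorithm therefore applies the first action of the minimizing plan.

To compute this action, let $\tau$ denote the remaining time and put
\[
\Pi(\tau)=e^{A^\top\tau}He^{A\tau}+\int_0^\tau e^{A^\top s}Qe^{As}ds,\qquad
R_\tau=R+\sum_kD_k^\top\Pi(\tau)D_k .
\]
For paths $m,n$ on $[0,\tau]$, put $\langle m,n\rangle_\tau=\int_0^\tau m_t^\top Qn_t\,dt+m_\tau^\top Hn_\tau$, with norm $\|\cdot\|_\tau$. By the It\^o isometry, the expected cost of a deterministic plan $U$ equals
\begin{equation}\label{eq:plan}
\|m\|_\tau^2+\int_0^\tau U_t^\top R_{\tau-t}U_t\,dt,\qquad \dot m=Am+BU,
\end{equation}
plus a term independent of $U$. Here $m_0$ is the current conditional mean. The minimum of \eqref{eq:plan} is $m_0^\top P(\tau)m_0$. It is attained by $U_t=-K(\tau-t)m_t$, where
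\[
P'=A^\top P+PA+Q-K^\top R_\tau K,\qquad P(0)=H,\qquad K=R_\tau^{-1}B^\top P .
\]
We call $u$ a \emph{re-planning control} if
\begin{equation}\label{eq:rp}
u_t=-K(T-t)\hat X_t ,
\end{equation}
and we denote its cost by $J_T(x)$. For comparison, the zero control costs $x^\top\Pi(T)x$, and the best open-loop plan costs $x^\top P(T)x$. With exact observation the closed loop is linear, and $J_T(x)=x^\top V(T)x$, where
\begin{equation}\label{eq:V}
V'=(A-BK)^\top V+V(A-BK)+Q+K^\top\Big(R+\sum_kD_k^\top VD_k\Big)K,\qquad V(0)=H.
\end{equation}

Our subject is the ideal control \eqref{eq:rp}. We do not estimate particle, iteration or discretization errors. For a general sensor, our statements apply to every square integrable solution of the closed loop, and we do not discuss its existence.

\section{Stability analysis}

We first prove bounds that hold for every sensor. We then show that the lower bound gives the true growth rate when the channels are independent and the state is exactly observed.

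\subsection{Notations and assumptions}

\textbf{Notations}
\begin{enumerate}
\item $E_a$ and $E_{<a}$ are the real spectral subspaces of $A$ for $\re\lambda\le a$ and $\re\lambda<a$, and $E_{-\infty}=\{0\}$. The largest real part of an eigenvalue of $A$ is $\alpha$.
\item The \emph{noise rate} $\nu(u)$ of $u\in\R^r$ is the least $a\in[-\infty,\infty)$ such that $D_ku\in E_a$ for all $k$. It is either $-\infty$ or the real part of an eigenvalue.
\item A \emph{mode} is a pair $(\lambda,z)$ with $0\ne z\in\mathbb C^d$ and $z^*A=\lambda z^*$. We set
\[
\nu_z=\min\{\nu(u):z^*Bu\ne0\},
\]
with $\nu_z=+\infty$ if $z^*B=0$. Taking maxima over all modes, we define
\[
\beta=\max\,\min(\re\lambda,\ \nu_z),\qquad
\gamma=\max\,\min(\re\lambda,\ 2\nu_z-\re\lambda).
\]
Then $\gamma\le\beta\le\alpha$. These numbers do not depend on $Q,R,H$, and they do not change when the $D_k$ are multiplied by nonzero constants.
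\item Unless stated otherwise, $(m,U)$ is the minimizer of \eqref{eq:plan} with $\tau=T$ and $m_0=x$. Its first order condition is
\begin{equation}\label{eq:foc}
\langle m,n\rangle_T+\int_0^TU_t^\top R_{T-t}w_t\,dt=0\qquad\text{whenever }\dot n=An+Bw,\ n_0=0 .
\end{equation}
Its cost without noise is $x^\top\bar V(T)x=\|m\|_T^2+\int_0^TU_t^\top RU_t\,dt$. The matrix $P$ for $D_1=\dots=D_q=0$ is denoted by $P^0$.
\item We write $a^+=\max(a,0)$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are positive and do not depend on time, on the horizon or on the sensor.
\end{enumerate}

We use the Hautus test \cite{Sontag} in the following form. There is a matrix $F$ such that all eigenvalues of $A+BF$ have real part less than $\theta$ if and only if $z^*B\neq0$ for every mode with $\re\lambda\ge\theta$.

\medskip\noindent
\textbf{Assumptions} (each is imposed only where it is named)
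\begin{enumerate}
\item[(I)] \emph{Independent channels.} The noise in \eqref{eq:state} is $\sum_{j=1}^rd_ju_j\,dW^j$, with $d_j\in\R^d$. We then write $b_j$ for the columns of $B$, and $\nu_j$ for the least $a$ with $d_j\in E_a$. Thus $\nu_z=\min\{\nu_j:z^*b_j\ne0\}$.
\item[(M)] \emph{Matched noise.} For some $\sigma>0$, $\sum_kD_k^\top SD_k\succeq\sigma^2B^\top SB$ for all $S\succeq0$. This holds if the input enters as $Bu\,(dt+\sigma dW)$. For $\sum_jb_ju_j(dt+\sigma dW^j)$ it holds with $\sigma^2/r$ in place of $\sigma^2$.
\item[(D)] \emph{Dominant noise.} For all $\tau\ge0$, $\sum_kD_k^\top\Pi(\tau)D_k\succeq c\|\Pi(\tau)\|I$. Under (I) this holds when all $d_j$ lie outside a certain proper subspace (Lemma \ref{lem:growth}).
\end{enumerate}

\subsection{Bounds that hold for every sensor}

The first lemma says that re-planning can at most square the factor by which open-loop planning improves on the zero control. Its upper bound is the classical one \cite{Bertsekas}, which we verify in our setting.

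\begin{lemma}\label{lem:square}
For every sensor and every $x\ne0$,
\[
\frac{(x^\top P(T)x)^2}{x^\top\Pi(T)x}\le\|m\|_T^2\le x^\top\bar V(T)x\le J_T(x)\le x^\top P(T)x .
\]
In particular, $V\preceq P\preceq\Pi$.
\end{lemma}

\begin{proof}
Since $\E\hat X_t=\E X_t$, the mean of $X$ solves $\dot m=(A-BK(T-t))m$. Hence $\E X_t=m_t$ and $\E u_t=U_t$, and Jensen's inequality gives $J_T(x)\ge x^\top\bar V(T)x$. Taking $w=U$ and $n_t=m_t-e^{At}x$ in \eqref{eq:foc}, we obtain
\begin{equation}\label{eq:pair}
x^\top P(T)x=\langle m,e^{A\cdot}x\rangle_T .
\end{equation}
As $\|e^{A\cdot}x\|_T^2=x^\top\Pi(T)x$, the Cauchy--Schwarz inequality gives the first bound.

For the last bound, evaluate all matrices under the integrals at $T-t$. It\^o's formula gives
\[
J_T(x)=x^\top\Pi(T)x+\E\int_0^T\big(u^\top R_{T-t}u+2u^\top B^\top\Pi\hat X\big)dt .
\]
The matrix $\Delta=\Pi-P$ solves $\Delta'=A^\top\Delta+\Delta A+K^\top R_\tau K$ with $\Delta(0)=0$, so $\Delta\succeq0$. The process $\hat X_t-\int_0^t(A\hat X+Bu)ds$ is a square integrable $\G$-martingale. Apply It\^o's formula to $\hat X^\top\Delta\hat X$ and drop the nonnegative quadratic variation term. This yields
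\[
0\ge x^\top\Delta(T)x+\E\int_0^T\big(-u^\top R_{T-t}u+2u^\top B^\top\Delta\hat X\big)dt .
\]
Subtracting, and using $B^\top P\hat X=-R_{T-t}u$, we get $J_T(x)\le x^\top P(T)x$.
\end{proof}

For matched noise there is an explicit bound, free of the dimension and of the plant.

\begin{corollary}\label{cor:matched}
Under {\rm(M)}, for every sensor,
\[
(1+T/\sigma^2)^{-2}\,x^\top\Pi(T)x\le J_T(x)\le x^\top\Pi(T)x .
\]
\end{corollary}

\begin{proof}
Let $n=m-e^{A\cdot}x$. Minkowski's inequality, (M) and \eqref{eq:foc} give
\[
\|n\|_T^2\le\Big(\int_0^T|\Pi(T-t)^{1/2}BU_t|\,dt\Big)^2
\le\frac T{\sigma^2}\int_0^TU_t^\top R_{T-t}U_t\,dt=-\frac T{\sigma^2}\langle m,n\rangle_T .
\]
Thus $\|n\|_T\le T\sigma^{-2}\|m\|_T$, and $\|e^{A\cdot}x\|_T\le(1+T/\sigma^2)\|m\|_T$. Now apply Lemma \ref{lem:square}.
\end{proof}

\begin{remark}
These lower bounds use only that the mean follows the initial plan, together with \eqref{eq:foc}. They therefore hold for the Euler discretization, with sums in place of integrals. They also survive the addition of independent additive noise to \eqref{eq:state}, which changes neither $K$ nor the mean.
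\end{remark}

The same argument locates the horizon at which small noise starts to matter. Let $J_T^*(x)$ be the infimum of \eqref{eq:cost} over all $\mathcal F$-adapted controls.

\begin{corollary}\label{cor:critical}
Assume {\rm(D)}, that $(A,B)$ is stabilizable, that $\alpha>0$, and that the eigenvalues with real part $\alpha$ are semisimple. Replace each $D_k$ by $\varepsilon D_k$, $0<\varepsilon<1$, and write
\[
T=T_\varepsilon+s,\qquad T_\varepsilon=\alpha^{-1}\log(1/\varepsilon).
\]
Fix $x\notin E_{<\alpha}$. For every sensor, with constants independent of $\varepsilon$,
\[
J_T(x)\le(1+Ce^{2\alpha s})J_T^*(x),\qquad\text{and}\qquad J_T(x)\ge\frac{c\,e^{2\alpha s}}{(1+s)^2}\quad\text{if }s\ge0 .
\]
Moreover, $J_T^*(x)$ is bounded uniformly in $T$ and in small $\varepsilon$.
\end{corollary}

\begin{proof}
Here $\|\Pi(\tau)\|\asymp e^{2\alpha\tau}$. Comparing the control weights in \eqref{eq:plan} gives
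\[
P^0(\tau)\preceq P(\tau)\preceq(1+Ce^{2\alpha(\tau-T_\varepsilon)})P^0(\tau).
\]
Jensen's inequality gives $J_T^*(x)\ge x^\top P^0(T)x$, and the first bound follows from Lemma \ref{lem:square}. A gain that stabilizes $(A,B)$ remains mean square stabilizing for small $\varepsilon$, with the same quadratic Lyapunov function. This bounds $J_T^*$ and $P^0$.

Let $s\ge0$. On $[0,s]$ the pair $(m,U)$ is optimal for the terminal weight $P(T_\varepsilon)$. This weight is comparable to $P^0(T_\varepsilon)$, and hence to $I$ by Lemma \ref{lem:growth}. Let $\|\cdot\|$ be the norm $\|\cdot\|_s$ with this weight in place of $H$. Then $\|m\|^2\lesssim x^\top\bar V(T)x\le J_T(x)$. By (D), $R_{T-t}\succeq ce^{2\alpha(s-t)}I$. So $n=m-e^{A\cdot}x$ satisfies
\[
\|n\|^2\lesssim\Big(\int_0^se^{\alpha(s-t)}|U_t|dt\Big)^2\lesssim s\int_0^sU_t^\top R_{T-t}U_t\,dt\le s\|m\|\|n\|,
\]
where the last step is the first order condition on $[0,s]$. Hence $e^{\alpha s}\lesssim\|e^{A\cdot}x\|\lesssim(1+s)\|m\|$.
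\end{proof}

To use Lemma \ref{lem:square} for general noise, we need the growth of the open-loop cost.

\begin{lemma}\label{lem:ol}
Let $(\lambda,z)$ be a mode, let $a=\re\lambda$, and suppose that $b=\min(a,\nu_z)>0$. There is a unit vector $x\in E_a$ such that
\[
x^\top P(T)x\gtrsim(1+T)^{-2d-2}e^{2bT}.
\]
For every plant, $(2T)^{-1}\log\|P(T)\|\to\beta^+$.
\end{lemma}

\begin{proof}
If $D_ku\in E_{<b}$ for all $k$, then $\nu(u)<\nu_z$, so $z^*Bu=0$. By linear algebra,
\begin{equation}\label{eq:factor}
|z^*Bu|^2\lesssim\sum_k\dist(D_ku,E_{<b})^2 .
\end{equation}
All eigenvalues of $A$ on $\R^d/E_{<b}$ have real part at least $b$. Hence $\dist(v,E_{<b})\lesssim(1+\tau)^de^{-b\tau}|e^{A\tau}v|$, and
\[
|z^*Bu|\lesssim(1+\tau)^de^{-b\tau}(u^\top R_\tau u)^{1/2}.
\]
Inserting this in $e^{\lambda T}z^*x=z^*m_T-\int_0^Te^{\lambda(T-t)}z^*BU_t\,dt$, we find
\[
e^{aT}|z^*x|\lesssim(1+T)^{d+1}e^{(a-b)T}(x^\top P(T)x)^{1/2}.
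\]
The functional $z^*$ does not vanish on the generalized eigenspace of $\lambda$. So we may choose a unit $x\in E_a$ with $z^*x\ne0$, which proves the first claim. Since also $P\succeq P^0\succeq cI$, the lower limit in the second claim is at least $\beta^+$.

Let $\theta>\beta^+$. Every mode with $\re\lambda\ge\theta$ has $\nu_z<\theta$. Apply the Hautus test with inputs restricted to the subspace $\{u:\nu(u)<\theta\}$. It gives a plan with values in this subspace whose state and control are $O(e^{\theta t}|x|)$. On this subspace $u^\top R_\tau u\lesssim e^{2\theta\tau}|u|^2$. Hence $\|P(T)\|\lesssim(1+T)e^{2\theta T}$.
\end{proof}

The next lemma covers the borderline case $\gamma=0$, where exponential rates give no information.

\begin{lemma}\label{lem:unbounded}
If $\gamma\ge0$, then $\sup_T\|\bar V(T)\|=\infty$.
\end{lemma}

\begin{proof}
Suppose that $\bar V$ is bounded. We have $\bar V\succeq P^0\succeq cI$ and
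$\frac d{dt}\,m_t^\top\bar V(T-t)m_t\le-m_t^\top Qm_t$.
Therefore $|m_t|\lesssim e^{-\kappa t}|x|$ for some $\kappa>0$, uniformly in $T$. Choose a mode with $a=\re\lambda\ge0$ and $2\nu_z\ge a$.

If $a>0$, then \eqref{eq:pair} gives $x^\top P(T)x\lesssim(1+T)^{d+1}e^{(a-\kappa)^+T}$ for all unit $x\in E_a$. This contradicts Lemma \ref{lem:ol}, because $2\min(a,\nu_z)\ge a$.

If $a=0$, choose $x\in E_0$ with $z^*x\ne0$. By \eqref{eq:pair}, $x^\top P(T)x$ is bounded. Since $\nu_z\ge0$, \eqref{eq:factor} holds with $b=0$. By Lemma \ref{lem:growth}, $|z^*Bu|^2\le\chi(\tau)\,u^\top R_\tau u$, where $\chi(\tau)$ decreases to $0$. Thus, for $s\le T$,
\[
|z^*x|\le|z^*m_s|+\int_0^s|z^*BU_t|\,dt\lesssim e^{-\kappa s}+\big(s\,\chi(T-s)\big)^{1/2}.
\]
Letting $T\to\infty$ and then $s\to\infty$ gives a contradiction.
\end{proof}

\subsection{The stability theorem}

A matching upper bound has to account for a cascade: each correction creates noise, and this noise calls for a further correction. The following lemma splits the plan into two parts. The noise of the first part is harmless even if it is never corrected. The second part has an almost triangular structure, which will stop the cascade.

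Call $\theta$ \emph{admissible} if $\theta>\gamma$, $\theta\ne0$, $\theta$ is not the real part of an eigenvalue, and, when $\theta<0$, no eigenvalue has real part in $[\theta,0)$.

\begin{lemma}\label{lem:plan}
Assume {\rm(I)} and let $\theta$ be admissible. There is $\delta>0$ such that, for all $T$ and $x$, some function $\tilde U:[0,T]\to\R^r$ satisfies
\begin{gather}
\|m\|_T^2+\int_0^T(U_t-\tilde U_t)^\top R_{T-t}(U_t-\tilde U_t)\,dt\lesssim e^{2\theta^+T}|x|^2,\label{eq:rest}\\
|\tilde U_j(t)|\lesssim e^{(\theta-\delta)t}\Big(\dist(x,E_{\nu_j})+\frac{|x|}{1+T-t}\Big),\qquad j=1,\dots,r.\label{eq:tri}
\end{gather}
The constants do not depend on $x$.
\end{lemma}

\begin{proof}
For $T$ in a bounded interval we may take $\tilde U=0$, so let $T$ be large. Choose $\delta>0$ such that $\theta-2\delta>\gamma$ and no eigenvalue has real part in $[\theta-\delta,\theta]$.

\medskip\noindent\textbf{Step 1. Ordering the channels.}
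Call channel $j$ \emph{cheap} if $\nu_j<\theta$, and \emph{expensive} otherwise. An expensive channel has $\nu_j>\theta$ and $\nu_j\ge0$. Put $\rho_j(\tau)=1+d_j^\top\Pi(\tau)d_j$, so that
\[
R_\tau=\diag(\rho_j(\tau))+R-I .
\]
By Lemma \ref{lem:growth}, a cheap channel has $\rho_j(\tau)\lesssim e^{2\theta^+\tau}$. An expensive one has $\rho_j(\tau)\asymp(1+\tau)^{k}e^{2\nu_j\tau}$ for some integer $k\ge0$. List the distinct profiles of the expensive channels as
\[
\omega_i(\tau)=(1+\tau)^{k_i}e^{2a_i\tau},\qquad i=1,\dots,L,
\]
in increasing order of growth. Then $\omega_i(\tau)/\omega_l(\tau)\lesssim(1+\tau)^{-1}$ for $i<l$. The \emph{level} $\ell(j)$ of an expensive channel is the index of its profile. Cheap channels have level $0$.

For $0\le i\le L$, let $S_i$ be the smallest $A$-invariant subspace containing $E_\theta$ and all $b_j$ with $\ell(j)\le i$. Suppose that a mode $(\lambda,z)$ annihilates $S_0$. Then $\re\lambda>\theta>\gamma$, so the definition of $\gamma$ forces $2\nu_z-\re\lambda\le\gamma$. In particular $\nu_z<\infty$, which shows that $S_L=\R^d$. If the mode annihilates $S_{i-1}$, then $\nu_z\ge a_i$. Therefore
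\begin{equation}\label{eq:quot}
\re\lambda>2a_i-\theta+2\delta>a_i\qquad\text{for every eigenvalue $\lambda$ of $A$ on }\R^d/S_{i-1}.
\end{equation}
It follows that $E_{a_i}\subset S_{i-1}$.

\medskip\noindent\textbf{Step 2. A trial adjoint.}
Let $G_i=S_i\cap S_{i-1}^\perp$. For $\eta=(\eta_1,\dots,\eta_L)\in G_1\oplus\dots\oplus G_L=S_0^\perp$, define
\[
p_t=\sum_{i=1}^Lp_t^i,\qquad p^i_t=\omega_i(T)e^{-A^\top t}\eta_i,\qquad
\tilde U_j(t)=-\frac{b_j^\top p_t}{\rho_j(T-t)} .
\]
The space $S_{i-1}^\perp$ is $A^\top$-invariant, so $b_j^\top p_t^i=0$ when $i>\ell(j)$. In particular, $\tilde U$ vanishes on the cheap channels. From \eqref{eq:quot} and $\omega_i(T)\le(1+t)^{k_i}e^{2a_it}\omega_i(T-t)$ we get
\[
|p^i_t|\lesssim\omega_i(T-t)\,e^{(\theta-\delta)t}|\eta_i| .
\]
Hence, for every expensive channel $j$,
\begin{equation}\label{eq:trial}
|\tilde U_j(t)|\lesssim e^{(\theta-\delta)t}\Big(|\eta_{\ell(j)}|+\frac{|\eta|}{1+T-t}\Big),
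\qquad |p_T|\lesssim e^{(\theta-\delta)T}|\eta| .
\end{equation}
The first term in the bracket comes from $p^{\ell(j)}$, and the second from the $p^i$ with $i<\ell(j)$.

\medskip\noindent\textbf{Step 3. Choice of $\eta$.}
We require
\begin{equation}\label{eq:steer}
x+\int_0^Te^{-At}B\tilde U_t\,dt\in S_0 .
\end{equation}
Projecting onto $S_0^\perp$, this reads $\mathcal W\eta=x^\perp$ for a linear map $\mathcal W$ on $S_0^\perp$. On $\R^d/S_0$ we have $\|e^{-At}\|\lesssim e^{-\theta t}$. So the terms of $\tilde U_j$ with $i<\ell(j)$ contribute to $\mathcal W$ an operator of norm
\[
\lesssim\int_0^T\frac{e^{-\delta t}}{1+T-t}\,dt\lesssim\frac1{1+T}.
\]
The terms with $i=\ell(j)$ contribute a uniformly bounded operator $\mathcal W_0$. It maps $G_i$ into $G_1\oplus\dots\oplus G_i$, because $e^{-At}b_j\in S_{\ell(j)}$. Its diagonal blocks satisfy
\[
\eta_i^\top\mathcal W_0\eta_i=\sum_{\ell(j)=i}\int_0^T\frac{\omega_i(T)}{\rho_j(T-t)}|b_j^\top e^{-A^\top t}\eta_i|^2dt
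\gtrsim\sum_{\ell(j)=i}\int_0^1|b_j^\top e^{-A^\top t}\eta_i|^2dt\gtrsim|\eta_i|^2 .
\]
Indeed, if the last sum vanishes, then $\eta_i$ is orthogonal to all $A^kb_j$ with $\ell(j)=i$, and also to $S_{i-1}$. It is then orthogonal to $S_i$, and so it is zero.

Thus $\mathcal W_0^{-1}$ is uniformly bounded and block triangular, and $\mathcal W^{-1}=\mathcal W_0^{-1}+O(1/T)$ for large $T$. The solution of \eqref{eq:steer} therefore satisfies
\[
|\eta_i|\lesssim\dist(x,S_{i-1})+|x|/(1+T).
\]
Together with \eqref{eq:trial} and $E_{a_i}\subset S_{i-1}$, this proves \eqref{eq:tri}.

\medskip\noindent\textbf{Step 4. A trial trajectory.}
Consider $A$ restricted to $S_0$, with the cheap channels as inputs. A mode of this restriction with real part at least $\theta-\delta$ annihilates $E_\theta$, so it cannot annihilate all the cheap $b_j$. By the Hautus test there is a feedback $F$, using only cheap channels, for which the eigenvalues of $(A+BF)|_{S_0}$ have real part less than $\theta-\delta$. Extend $F$ by zero on $S_0^\perp$, and solve
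\[
\dot{\tilde m}=A\tilde m+B(\tilde U+F\tilde m),\qquad\tilde m_0=x .
\]
By \eqref{eq:steer}, $\tilde m_t=-\int_t^Te^{-A(s-t)}B\tilde U_s\,ds$ modulo $S_0$. Hence $\dist(\tilde m_t,S_0)\lesssim e^{(\theta-\delta)t}|x|$. The component of $\tilde m$ in $S_0$ evolves under $(A+BF)|_{S_0}$ with a forcing of the same size. So
\begin{equation}\label{eq:mtilde}
|\tilde m_t|\lesssim e^{(\theta-\delta)t}|x| .
\end{equation}

\medskip\noindent\textbf{Step 5. Comparison with the optimal plan.}
Put $n=m-\tilde m$ and $w=U-\tilde U-F\tilde m$, and let
\[
\mathcal E=\|n\|_T^2+\int_0^Tw_t^\top R_{T-t}w_t\,dt .
\]
We have $R_{T-t}\tilde U_t=-B^\top p_t+(R-I)\tilde U_t$. Since $\dot p=-A^\top p$ and $n_0=0$, we also have $\int_0^Tp_t^\top Bw_t\,dt=p_T^\top n_T$. Thus \eqref{eq:foc} gives
\[
\mathcal E=-\langle\tilde m,n\rangle_T-\int_0^T(F\tilde m_t)^\top R_{T-t}w_t\,dt+p_T^\top n_T-\int_0^T\tilde U_t^\top(R-I)w_t\,dt .
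\]
By \eqref{eq:trial} and \eqref{eq:mtilde}, each of $\|\tilde m\|_T^2$, $|p_T|^2$ and $\int_0^T|\tilde U_t|^2dt$ is $O(e^{2\theta^+T}|x|^2)$. Since $F$ uses only cheap channels,
\[
\int_0^T(F\tilde m_t)^\top R_{T-t}F\tilde m_t\,dt\lesssim|x|^2\int_0^Te^{2\theta^+(T-t)}e^{2(\theta-\delta)t}dt\lesssim e^{2\theta^+T}|x|^2 .
\]
The Cauchy--Schwarz inequality now yields $\mathcal E\lesssim e^{\theta^+T}|x|\,\mathcal E^{1/2}$. As $m=n+\tilde m$ and $U-\tilde U=w+F\tilde m$, this proves \eqref{eq:rest}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:state}--\eqref{eq:cost} under the re-planning control \eqref{eq:rp}, and put $\mathcal J_T=\sup_{|x|=1}J_T(x)$.
\begin{enumerate}
\item[(i)] For all $D_1,\dots,D_q$ and every sensor,
\[
\gamma^+\le\liminf_{T\to\infty}\frac{\log\mathcal J_T}{2T}\le\limsup_{T\to\infty}\frac{\log\mathcal J_T}{2T}\le\beta^+ .
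\]
If $\gamma\ge0$, then $\sup_T\mathcal J_T=\infty$.
\item[(ii)] Under {\rm(I)} and exact observation,
\[
\lim_{T\to\infty}\frac{\log\mathcal J_T}{2T}=\gamma^+ .
\]
Moreover, $\sup_T\mathcal J_T<\infty$ if and only if, for every mode $(\lambda,z)$ with $\re\lambda\ge0$, there is a channel $j$ with
\[
z^*b_j\ne0\qquad\text{and}\qquad2\nu_j<\re\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound follows from Lemmas \ref{lem:square} and \ref{lem:ol}, and the last assertion from Lemmas \ref{lem:square} and \ref{lem:unbounded}. If $\gamma\le0$, the lower bound follows from $\bar V\succeq cI$. If $\gamma>0$, take a mode attaining $\gamma$, and let $a,b,x$ be as in Lemma \ref{lem:ol}. Then $2b-a=\gamma$ and $x^\top\Pi(T)x\le e^{2aT+o(T)}$. Lemma \ref{lem:square} gives $J_T(x)\ge e^{2(2b-a)T-o(T)}$.

(ii) The stated condition is equivalent to $\gamma<0$. If $\gamma<0$, there is a negative admissible $\theta$. If $\gamma\ge0$, there are admissible values arbitrarily close to $\gamma$. In view of (i), it suffices to prove that $\|V(T)\|\lesssim e^{2\theta^+T}$ for each admissible $\theta$.

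Let $v_j(\tau)=d_j^\top V(\tau)d_j$. Differentiating $m_t^\top V(T-t)m_t$ and using \eqref{eq:V}, we obtain
\[
x^\top V(T)x=\|m\|_T^2+\int_0^T\Big(U_t^\top RU_t+\sum_jU_j(t)^2v_j(T-t)\Big)dt .
\]
Split $U=(U-\tilde U)+\tilde U$ as in Lemma \ref{lem:plan}. Since $V\preceq\Pi$, the first part is controlled by \eqref{eq:rest}. Hence
\[
x^\top V(T)x\lesssim e^{2\theta^+T}|x|^2+\sum_j\int_0^T\tilde U_j(t)^2v_j(T-t)\,dt .
\]
Define the nondecreasing functions
\[
\varphi_j(T)=\sup_{\tau\le T}e^{-2\theta^+\tau}v_j(\tau),\qquad
\Phi(T)=1+\int_0^T\frac{\sum_j\varphi_j(\tau)}{(1+\tau)^2}\,d\tau .
\]
By \eqref{eq:tri} and $\int_0^\infty e^{-2\delta t}dt<\infty$,
\begin{equation}\label{eq:renew}
e^{-2\theta^+T}x^\top V(T)x\lesssim|x|^2\Phi(T)+\sum_j\dist(x,E_{\nu_j})^2\varphi_j(T).
\end{equation}
Take $x=d_k$. The distance vanishes whenever $\nu_j\ge\nu_k$, so
\[
\varphi_k(T)\lesssim\Phi(T)+\sum_{j:\,\nu_j<\nu_k}\varphi_j(T).
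\]
Induction over the finitely many values of $\nu_k$ gives $\varphi_k\lesssim\Phi$ for all $k$. Therefore $\Phi'(T)\lesssim(1+T)^{-2}\Phi(T)$, and $\Phi$ is bounded. Returning to \eqref{eq:renew} completes the proof.
\end{proof}

\begin{remark}
For generic plants, part (i) already determines the rate for every sensor. Let $A$ have distinct eigenvalues, and let $u_0$ minimize $\nu$ over the nonzero inputs. For almost every $B$ we have $z^*Bu_0\ne0$ for all modes, and then $\gamma=\beta=\nu(u_0)$. So re-planning has the same growth rate as the plan that never reads the data. Under (I), if no $d_j$ lies in $E_{<\alpha}$, then $\gamma=\beta=\alpha$ for all $A$ and $B$. When $\gamma^+<\beta^+$, we do not determine where the rate of a given noisy sensor lies between the two.
\end{remark}

\begin{remark}
Assumption (I) cannot be dropped from part (ii). Take $A=\diag(5,2,-1)$, $B=\diag(1,1,0)$ and $R=I$, with a single Brownian motion and $D_1u=(0,u_1,u_3)^\top$. Let $Q=H$ be the identity with the entries $(2,3)$ and $(3,2)$ changed to $1/2$. Then $\gamma=-1$. The third row of $R_{T-t}U=-B^\top Pm$ reads $\Pi_{23}U_1+(1+\Pi_{33})U_3=0$, so $|U_3(t)|\ge\frac14e^{T-t}|U_1(t)|$. Start from $x=(1,0,0)^\top$. If $\int_0^{T/2}U_1^2\,dt\le1$, then $m_1(t)\ge e^{5t}/2$ on $[0,T/2]$. Otherwise $\int_0^{T/2}U_3^2\,dt\ge e^T/16$. In both cases $J_T(x)\gtrsim e^T$. Here the planner uses a very large input to cancel the noise of another one.
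\end{remark}

\subsection{Convex costs and receding horizons}

Under (D), the loss of stability needs neither quadratic costs nor an exact filter. Replace $x^\top Qx$ and $x^\top Hx$ in \eqref{eq:cost} by $C^2$ functions $f$ and $h$. Assume that they vanish at $0$ together with their gradients, and that
\begin{equation}\label{eq:convex}
cI\preceq\nabla^2f,\ \nabla^2h\preceq CI .
\end{equation}
We compute $\Pi$ with $Q=H=I$; this choice does not affect (D). For an initial law $\pi$ with $|\pi|_2^2=\int|x|^2d\pi<\infty$, the expected cost on $[0,\tau]$ is a strongly convex function of the deterministic plan $U\in L^2$. Its minimizer is continuous, as the proof below shows. Let $\mathfrak u(\tau,\pi)$ be its first action.

\begin{theorem}\label{thm:convex}
Let $f,h$ be as above, and assume {\rm(D)} and $\alpha\ge0$.
\begin{enumerate}
\item[(i)] There is a function $\epsilon(\tau)$, tending to $0$ as $\tau\to\infty$, such that $|\mathfrak u(\tau,\pi)|\le\epsilon(\tau)|\pi|_2$ for all $\pi$.
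\item[(ii)] Let $0<\theta<\alpha$, $x\notin E_\theta$ and $C_0>0$. There are $\tau_0,c>0$ with the following property. Suppose that $u_t=\mathfrak u(\tau_t,\pi_t)$ on $[0,T_1]$, where $\tau_t\ge\tau_0$ and the adapted random laws $\pi_t$ satisfy $\E|\pi_t|_2^2\le C_0(1+\E|X_t|^2)$. Then $\E|X_t|^2\ge ce^{2\theta t}$ on $[0,T_1]$.
\end{enumerate}
\end{theorem}

The exact filter of any sensor satisfies the moment condition with $C_0=1$. Part (ii) covers the shrinking horizon $\tau_t=T-t$ up to time $T-\tau_0$, and every fixed receding horizon of length at least $\tau_0$.

\begin{proof}
(i) Put $\omega(\tau)=\|\Pi(\tau)\|$. By Lemma \ref{lem:growth}, $\omega(\tau)\to\infty$ and $\omega(\tau-t)/\omega(\tau)\lesssim e^{-2\alpha t}$. If $|\pi|_2=0$ the optimal plan is zero, so assume $|\pi|_2>0$. Let $U$ be the optimal plan and $X$ its state. Comparison with the zero plan, the It\^o isometry and (D) give
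\begin{equation}\label{eq:energy}
\E\Big[\int_0^\tau|X_t|^2dt+|X_\tau|^2\Big]+\int_0^\tau\omega(\tau-t)|U_t|^2dt\lesssim\omega(\tau)|\pi|_2^2 .
\end{equation}
Define
\begin{align*}
p_t&=e^{A^\top(\tau-t)}\E\nabla h(X_\tau)+\int_t^\tau e^{A^\top(s-t)}\E\nabla f(X_s)\,ds,\\
\widetilde\Pi_t&=e^{A^\top(\tau-t)}\E[\nabla^2h(X_\tau)]e^{A(\tau-t)}+\int_t^\tau e^{A^\top(s-t)}\E[\nabla^2f(X_s)]e^{A(s-t)}ds .
\end{align*}
Differentiate the cost in a deterministic direction, and apply Gaussian integration by parts to the resulting Wiener integrals. The first order condition becomes
\[
\Big(2R+\sum_kD_k^\top\widetilde\Pi_tD_k\Big)U_t=-B^\top p_t .
\]
In particular, $U$ is continuous. By \eqref{eq:convex}, $\widetilde\Pi_t\asymp\Pi(\tau-t)$, so (D) gives $|B^\top p_t|\asymp\omega(\tau-t)|U_t|$. Set $\hat p=p/(\omega(\tau)|\pi|_2)$. From \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
|\hat p_t|\lesssim e^{-\alpha t},\qquad
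\int_0^\tau e^{2\alpha t}|B^\top\hat p_t|^2dt\lesssim1,\qquad
\int_0^\tau\Big|\frac{d\hat p_t}{dt}+A^\top\hat p_t\Big|^2dt\lesssim\frac1{\omega(\tau)} ,
\]
uniformly in $\pi$.

Take any sequence of pairs $(\tau,\pi)$ with $\tau\to\infty$. Along a subsequence, $\hat p_t$ converges locally uniformly to $e^{-A^\top t}\zeta$ for some $\zeta$. The function $\psi(t)=e^{(\alpha I-A^\top)t}\zeta$ is bounded on $[0,\infty)$, and the eigenvalues of $\alpha I-A^\top$ have nonnegative real parts. So $\psi$ is a finite sum of purely oscillating exponentials. Since $B^\top\psi\in L^2(0,\infty)$, it follows that $B^\top\psi\equiv0$. Hence $|U_0|/|\pi|_2\asymp|B^\top\hat p_0|\to0$ along the subsequence, which proves (i).

(ii) Increasing $\theta$ slightly, we may assume that it is not the real part of an eigenvalue. Solve Lyapunov equations on $E_\theta$ and on the complementary spectral subspace. This gives a symmetric matrix $\Lambda$, negative definite on the first and positive definite on the second, with
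\[
(A-\theta I)^\top\Lambda+\Lambda(A-\theta I)\succ0 .
\]
Scaling down the block on $E_\theta$, we arrange that $x^\top\Lambda x>0$. Let $y(t)=\E[X_t^\top\Lambda X_t]$ and $\epsilon_0=\sup_{\tau\ge\tau_0}\epsilon(\tau)$. For large $\tau_0$, It\^o's formula and (i) give
\[
y'\ge2\theta y+c\,\E|X_t|^2-C\epsilon_0(1+\E|X_t|^2)\ge2\theta y-\theta y(0).
\]
Thus $y(t)\ge\frac12y(0)e^{2\theta t}$.
\end{proof}

\section{Examples}

We work out three examples in closed form, with exact observation and $Q=R=H=I$.

\subsection{Example 1. The linear quadratic benchmark}

With its reference signals set to zero, the first example of \cite{LSAB} is
\[
dX_t=Bu_t\,dt+\sigma u_t\,dW_t,
\]
where $B$ is symmetric and positive definite. Here $\gamma=0$, so Theorem \ref{thm:main} shows that the cost is unbounded for every sensor, including the sensor $\sin x$ used there.

We have $R_\tau=\rho I$ with $\rho=1+\sigma^2(1+\tau)$, the denominator quoted in the Introduction. Along an eigenvector of $B$ with eigenvalue $b$,
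\[
P'=1-b^2P^2/\rho,\qquad K=bP/\rho,\qquad V'=1+K^2-(2bK-\sigma^2K^2)V .
\]
The function $y=bP/\sqrt\rho$ satisfies $y'=b\rho^{-1/2}(1-y^2)-\sigma^2y/(2\rho)$. Since $\int^\infty\rho^{-1/2}d\tau=\infty$, we get $y\to1$. Then $v=2bV/\sqrt\rho$ satisfies $v'=2b\rho^{-1/2}\big(1+o(1)-(1+o(1))v\big)$, so $v\to1$. Therefore
\[
P(T)\sim\sigma\sqrt T\,B^{-1},\qquad V(T)\sim\tfrac12\sigma\sqrt T\,B^{-1}.
\]
Re-planning saves asymptotically one half of the open-loop cost. In contrast, the feedback $u=-kX$ with small $k>0$ has bounded cost. So the reference control of this benchmark is the right target for the algorithm, but its cost can exceed the optimal feedback cost by an arbitrarily large factor. The effect is very small at the values $\sigma=0.1$ and $T=1$ used in \cite{LSAB}, where $R_\tau\preceq1.02\,R$.

\subsection{Example 2. An unstable scalar plant}

Let $dX_t=aX_t\,dt+u_t(dt+\sigma dW_t)$ with $a>0$. The ratio $y=\Pi/P\ge1$ satisfies
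\[
y'=\frac{y(1-y)}{\Pi}+\frac{\Pi}{1+\sigma^2\Pi}.
\]
Thus $y\le1+\tau/\sigma^2$. As $\Pi\asymp e^{2a\tau}$, it follows that $y=\tau/\sigma^2+O(1)$ and $K(\tau)=1/\tau+O(\tau^{-2})$. Equation \eqref{eq:V} then gives, as $T\to\infty$,
\[
\Pi(T)\asymp e^{2aT},\qquad P(T)\asymp e^{2aT}/T,\qquad V(T)\asymp e^{2aT}/T^2 .
\]
So the lower bounds of Lemma \ref{lem:square} and Corollary \ref{cor:matched} are attained up to constants. Meanwhile, $u=-X/\sigma^2$ has bounded cost whenever $2a\sigma^2<1$.

\subsection{Example 3. A faster instability can be easier to control}

Let $a>0$ and $\sigma\ne0$, and consider
\[
dX^1_t=(aX^1_t+u^1_t)\,dt,\qquad dX^2_t=(X^2_t+u^2_t)\,dt+\sigma u^1_t\,dW_t .
\]
The feedback $u^1=-(a+1)X^1$, $u^2=-2X^2$ has bounded cost for all $a$ and $\sigma$. Assumption (I) holds with $\nu_1=1$ and $\nu_2=-\infty$, so
\[
\beta=\min(a,1),\qquad\gamma=\min(a,2-a).
\]
For $a\le1$, re-planning does not reduce the growth rate of the first mode. For $1<a<2$, the cost grows like $e^{2(2-a)T+o(T)}$. At $a=2$ it is subexponential and unbounded. For $a>2$ it is bounded, although the best open-loop cost grows like $e^{2T+o(T)}$.

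\section{Appendix}

\begin{lemma}\label{lem:growth}
The following hold for $\tau\ge0$.
\begin{enumerate}
\item[(i)] Fix $v\ne0$, and let $a$ be the least number with $v\in E_a$. If $a<0$, then $v^\top\Pi(\tau)v\asymp1$. If $a\ge0$, then $v^\top\Pi(\tau)v\asymp(1+\tau)^ke^{2a\tau}$ for an integer $k\ge0$, with $k\ge1$ when $a=0$. The same holds for $\|\Pi(\tau)\|$ with $a=\alpha$. For $v$ outside a proper subspace, $v^\top\Pi(\tau)v\asymp\|\Pi(\tau)\|$.
\item[(ii)] There is a function $\chi$, decreasing to $0$, such that $\dist(v,E_{<0})^2\le\chi(\tau)\,v^\top\Pi(\tau)v$ for all $v$.
\item[(iii)] $\Pi(\tau)\succeq P^0(\tau)\succeq cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split $v$ into its components in the complex generalized eigenspaces. The norm of $e^{At}v$ is comparable to the sum of the norms of its components, each of which is $e^{\lambda t}$ times a polynomial. Hence $|e^{At}v|\asymp(1+t)^le^{at}$ for an integer $l\ge0$, and we integrate. The claim for $\|\Pi\|$ follows by summing over a basis. The vectors with $v^\top\Pi(\tau)v=o(\|\Pi(\tau)\|)$ form a proper subspace, and all other vectors have the maximal profile.

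(iii) Let $\dot m=Am+BU$ with $m_0=x$. For $t\le\min(1,\tau)$ we have $|x|^2\lesssim|m_t|^2+\int_0^t|U_s|^2ds$. Take $t=\tau$ if $\tau\le1$, and integrate over $t\in[0,1]$ otherwise. This gives $P^0\succeq cI$. The zero plan gives $P^0\preceq\Pi$.

(ii) The continuous functions $v\mapsto\int_0^\tau\dist(e^{At}v,E_{<0})^2dt$ increase with $\tau$. By the argument in (i), they tend to infinity at every point of the unit sphere of $\R^d/E_{<0}$. By compactness they do so uniformly. They are bounded by $C\,v^\top\Pi(\tau)v$, and (iii) covers bounded $\tau$.
\end{proof}

\end{document}
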